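# Phase Loss in Diffusion ODEs: Dimension-Free Laws for Image Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion reconstruction encodes an image by integrating the probability flow ODE (PF-ODE) toward noise, and decodes it by integrating back. Zhang et al. attributed its failures to instability of the decoding map, and left open exactly when instability appears. We study the per-pixel error as the number of pixels grows, with no Lipschitz assumption on the score.

For every Gaussian-smoothed distribution on the unit cube, we prove two dimension-free laws. First, the numerical errors of an $N$-step round trip amount to one latent perturbation of order $N^{-1/2}$ per pixel. Second, however strongly this perturbation is amplified, the round trip loses only $O(1/\log N)$ nats per pixel about a sample of the model.

For attractive random fields, which include the Ising and total-variation image priors, what is lost is the thermodynamic phase. The spread of the reconstructions reachable by small latent errors converges to the jump in mean brightness at zero field. Instability therefore occurs if and only if phases coexist. Attractiveness cannot be dropped: the PF-ODE can be unstable even for a Lipschitz image of a Gaussian.

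## 1 Introduction

Diffusion models generate images by solving an ordinary differential equation from Gaussian noise [2, 3, 4]. Solving it in the opposite direction assigns a latent noise to a given image. Many editing methods rely on this round trip, and much work has gone into reducing its error [5, 6].

Zhang et al. [1] observed that the round trip can fail badly even with many solver steps. They proposed that a small inversion error is amplified by an *unstable* generation map. They linked this instability to the *sparsity* of the generation distribution in high dimension, and left a necessary and sufficient condition open.

Their analysis concerns the Jacobian of the generation map, and their error theorem is a lower bound on an upper estimate of the error. It therefore does not say what happens to the reconstruction itself. The usual Grönwall argument does not help at high resolution, because the Lipschitz constant of the vector field can be proportional to the number of pixels $n$.

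In this work, we prove statements about the reconstruction that hold uniformly in $n$.

1. **Numerical error alone never causes failure** (Theorem 3.1). For every model and every bounded input, the $N$-step reconstruction is the *exact* generation from a latent within $O(N^{-1/2})$ per pixel of the true one.
2. **Instability destroys almost no information** (Theorem 3.2). For every model, a latent that is $\delta$-accurate per pixel determines a sample up to $O(n/\log(1/\delta))$ nats. With enough steps, an arbitrarily faint copy of the original suffices to repair a failed reconstruction.
3. **For attractive fields, the instability can be computed exactly** (Theorems 4.1 and 4.2). For the planar Ising prior it equals the spontaneous magnetization, so generation is stable up to and including the critical point.
4. **Sparsity is not necessary in general** (Theorem 4.4). The PF-ODE can be unstable with probability tending to one on data that have a uniformly Lipschitz generator.

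**Mechanisms of reconstruction failure.** The vector field is the gradient of a convex function, so inversion brings trajectories together and generation pulls them apart. In high dimension, two very different images can receive almost the same latent. The total decrease of the denoising loss limits how many typical images can merge in this way. The decoder is left with a choice that carries little information but may affect most of the pixels. In an attractive field, this choice lies between a brightest and a darkest phase.

**Main organization.** Section 2 fixes the ODE and defines per-pixel instability. Section 3 states the two laws that hold for all data. Section 4 gives the exact condition for attractive fields and shows its limits. All proofs are in Appendix A.

## 2 Preliminaries

For $x\in\mathbb R^n$, let $|x|$ be the Euclidean norm. We use the per-pixel quantities
$$\|x\|=\frac{|x|}{\sqrt n},\qquad \|x\|_1=\frac1n\sum_i|x_i|,\qquad \bar x=\frac1n\sum_i x_i .$$
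Inequalities between vectors and the positive part $x_+$ are coordinatewise. The all-ones vector is $\mathbf 1$, and $\gamma$ is the standard Gaussian measure.

### 2.1 Diffusion models and probability flow ODE

Let $\mu$ be any probability measure on $[0,1]^n$, and let $X\sim\mu$ and $Z\sim\gamma$ be independent. The flow matching ODE is
$$\frac{dx_t}{dt}=\mathbb E[Z-X\mid(1-t)X+tZ=x_t].$$
In the variables $u=(1-t)/t$ and $w_u=x_t/t$, it becomes
$$\frac{dw_u}{du}=m_u(w_u),\qquad m_u(w)=\mathbb E[X\mid uX+Z=w]\in[0,1]^n. \tag{1}$$
If $w_0\sim\gamma$, then $w_u$ has the law of $uX+Z$.

We fix a final noise level $\sigma\in(0,1]$ and stop at $U=1/\sigma$. The *generation map* $G(w_0)=\sigma w_U$ is a diffeomorphism. It sends $\gamma$ to the *generation distribution*
$$\pi=\mu*\mathcal N(0,\sigma^2I).$$
This class contains the mixtures of Gaussian neighbors of [1] that have a common kernel width and neighborhoods in the cube.

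Since $\nabla m_u(w)=u\,\mathrm{Cov}(X\mid uX+Z=w)$, the denoiser is monotone:
$$\langle m_u(a)-m_u(b),\,a-b\rangle\ge0. \tag{2}$$
In particular, $G^{-1}$ is $U$-Lipschitz.

**Numerical reconstruction.** Take a grid $0=u_0<\dots<u_N=U$ with steps $h_k=u_{k+1}-u_k$ and mesh $h=\max_k h_k$. For an image $y$, inversion and regeneration are
$$a_N=Uy,\qquad a_k=a_{k+1}-h_k\,m_{u_{k+1}}(a_{k+1}),\qquad \hat z=a_0,$$
$$b_0=\hat z,\qquad b_{k+1}=b_k+h_k\,m_{u_k}(b_k),\qquad \hat y=\sigma b_N .$$
These are exactly the Euler steps in $t$, and also the DDIM steps. For fixed $\sigma$, a grid that is uniform in $u$ or in $t$ has $h=O(1/N)$.

As in [1], the reconstruction error is $\mathcal R(y)=\|\hat y-y\|$. Since $\hat y-y\in[-1,1]^n$,
$$\mathcal R(y)^2\le\|\hat y-y\|_1\le\mathcal R(y). \tag{3}$$

### 2.2 Definition of per-pixel instability

Numerical errors are small per pixel, but their Euclidean norm grows like $\sqrt n$. We measure sensitivity at that scale.

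**Definition 2.1 (Per-pixel instability).** The *spread* of $G$ at a latent $z$ is
$$D_\delta(z)=\sup_{\|v\|,\|v'\|\le\delta}\|G(z+v)-G(z+v')\|_1 .$$
A sequence of models $(\mu_n)$ with fixed $\sigma$ is *stable* if $\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb E D_\delta(Z)=0$. Otherwise it is *unstable*.

## 3 Numerical error and the information it destroys

This section makes no assumption on $\mu$ beyond its support.

### 3.1 The round trip is one small latent perturbation

**Theorem 3.1 (Dimension-free backward error).** *For every $\mu$, every grid and every $y\in\mathbb R^n$, let $z=G^{-1}(y)$. Then*
$$\|\hat z-z\|\le4\sqrt{h(1+\|y\|)/\sigma},$$
*and*
$$\hat y=G(z+v)\quad\text{for some } v \text{ with}\quad\|v\|\le8\sqrt{h(1+\|y\|)/\sigma}.$$
*The order of the inversion bound is optimal. For every grid with $N$ steps there are $n$, $\mu$ and $y\in[0,1]^n$ with $\|\hat z-z\|\ge1/(4\sigma\sqrt N)$.*

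The input need not resemble the model's samples. By (3), $\mathcal R(y)^2\le D_{\|v\|}(z)$, so a large error on a fine grid always requires a large spread. This proves the explanation proposed in [1], with the errors of both passes included.

The proof also covers a learned denoiser with values in $[0,1]^n$. If its errors at the visited points are $r_k$, each pass adds $2\sum_k h_k\|r_k\|$ to the bound.

**An example of actual failure.** Let $\mu$ give equal mass to the black image $0$ and the white image $\mathbf 1$. Then
$$m_u(w)=\mathrm{sigmoid}\big(un(\bar w-u/2)\big)\mathbf 1 .$$
Fix a grid with $N\ge2$, take $y=X+\sigma Z$, and let $n\to\infty$. With probability tending to one, every inversion step predicts $X$ up to an exponentially small error, so $\hat z$ equals $Z$ to the same accuracy. Regeneration then chooses its color from the sign of $\sum_iZ_i$, which is independent of $X$. Hence $\mathcal R>1/2$ with probability tending to $1/2$, however fine the grid is.

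### 3.2 Amplification loses only a vanishing fraction of the information

In the example, the error is large but only one bit is lost. We now show that the lost information is small for every distribution.

Let $\xi\sim\gamma$ be independent of everything else. The conditional mutual information $I(Y;Y+\varepsilon\xi\mid S)$ measures what remains unknown about $Y$, at precision $\varepsilon$, once $S$ is given. For $Y\sim\pi$ and no $S$, it is at least $\frac n2\log(1+\sigma^2/\varepsilon^2)$.

**Theorem 3.2 (Dimension-free information loss).** *Let $Y\sim\pi$. Let $S$ be any random variable for which some function $\phi$ satisfies*
$$\mathbb E\|\phi(S)-G^{-1}(Y)\|^2\le\delta^2 .$$
*Then, whenever $0<\sigma\delta<\varepsilon\le\sigma$,*
$$\frac1n\,I(Y;\,Y+\varepsilon\xi\mid S)\le\frac{7\log^2(1+1/\sigma)}{\log\big(\varepsilon/(\sigma\delta)\big)} .$$

The latent error may depend on $Y$ in any way, so discretization, rounding and adversarial perturbation are all covered. By Theorem 3.1, $S$ may be the reconstruction $\hat Y$ itself.

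**Corollary 3.3 (A faint copy repairs the reconstruction).** *Let $Y\sim\pi$ and suppose $\delta=13\sqrt{h/\sigma}<1$. For $0<\lambda\le1$,*
$$\mathbb E\big\|Y-\mathbb E[Y\mid\hat Y,\ \lambda Y+\xi]\big\|^2\le\frac{14\log^2(1+1/\sigma)}{\lambda^2\log(1/\delta)} .$$

The hint $\lambda Y+\xi$ carries at most $\lambda^2$ nats per pixel. For any fixed $\lambda$, the bound tends to zero as the grid is refined, uniformly in $n$ and $\mu$.

**Intuitive explanations.** Observe the trajectory through a blur that widens as generation proceeds. The flow can create uncertainty only through the part of its velocity that the blurred position fails to predict. The mean square of that part is an increment of the denoising loss, and these increments add up to $O(n)$. A more accurate latent lets the blur widen faster, which absorbs more of the uncertainty created.

## 4 Exact condition for the occurrence of instability

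### 4.1 Setting discussions

To identify the lost information, we turn to the classical random field priors of image analysis.

**Assumption 4.1 (Attractive field).** The measure $\mu$ has a density $f$ with respect to some product measure on $[0,1]^n$, and
$$f(x\vee x')\,f(x\wedge x')\ge f(x)f(x')\qquad\text{for all }x,x'.$$

This holds for
$$f(x)\propto\exp\Big(-\sum_iV_i(x_i)-\sum_{i,j}W_{ij}(x_i-x_j)\Big)$$
with arbitrary $V_i$ and convex $W_{ij}$. Ising, quadratic, Huber and total-variation priors are included, on any graph and at any temperature.

The assumption is preserved when $f$ is multiplied by single-pixel factors, so it holds for every posterior. The FKG inequality [7] then makes all posterior covariances nonnegative. Therefore
$$a\le b\quad\Longrightarrow\quad m_u(a)\le m_u(b). \tag{4}$$

Define the *pressure*
$$\Lambda_n(b)=\frac1n\log\mathbb E\exp\Big(b\sum_iX_i\Big).$$
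It is convex and 1-Lipschitz, so it converges along subsequences. When $\Lambda_n\to\Lambda$ pointwise, put
$$J=\Lambda'(0+)-\Lambda'(0-).$$
This is the jump in mean brightness as a uniform field passes through zero. We say that *phases coexist* if $J>0$.

### 4.2 Instability equals the jump in brightness

We first show that a single perturbation direction controls all the others. Let
$$\Delta_\eta(z)=\overline{G(z+\eta\mathbf 1)}-\overline{G(z-\eta\mathbf 1)} .$$

**Theorem 4.1 (Two generations certify stability).** *Under Assumption 4.1, for every latent $z$ and all $\delta,\eta>0$,*
$$\Delta_\delta(z)\le D_\delta(z)\le\Delta_\eta(z)+2\sigma\delta\,e^{1/(\sigma\eta)} .$$

The statement is pointwise, so it also applies to images far from the generation distribution. Next we draw the image from a real distribution $\rho$, which may differ from $\pi$.

**Theorem 4.2 (Exact size of the instability).** *Suppose Assumption 4.1 holds.*

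*(i) Let $0<\eta\le1$ and $Y\sim\rho$ with $\mathrm{KL}(\rho\|\pi)\le\eta^2n/2$. Then*
$$\mathbb E\,\mathcal R(Y)^2\le\frac{\Lambda_n(\eta)+\Lambda_n(-\eta)}{\eta}+5\eta+16\sqrt{\sigma h}\;e^{1/(\sigma\eta)} .$$

*(ii) Let $\Lambda_n\to\Lambda$ and $Y\sim\rho_n$ with $\mathrm{KL}(\rho_n\|\pi_n)=o(n)$. Then*
$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \mathbb E\big|D_\delta(G^{-1}(Y))-J\big|=0 .$$
*In particular, the sequence is unstable if and only if phases coexist.*

When $J=0$, part (i) shows that a number of Euler steps independent of $n$ reaches any prescribed error. When $J>0$, a vanishing latent error can move the output by about $J/2$ or more per pixel, with probability tending to one. A convex function has at most countably many kinks, so reweighting $\mu_n$ by $\exp(b\sum_i x_i)$ gives a stable sequence for all but countably many $b$.

**Corollary 4.3 (Ising images).** *Let $\mu_n$ be the zero-field nearest-neighbor Ising model on a square of $n$ pixels, with free boundary and inverse temperature $\beta>0$. Map the spins $\pm1$ to the pixel values $1$ and $0$. Then, for every $\sigma$, Theorem 4.2 holds with*
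$$J=\big(1-\sinh^{-4}2\beta\big)_+^{1/8}.$$
*Thus the sequence is stable exactly for $\beta\le\beta_c=\frac12\log(1+\sqrt2)$. At $\beta_c$ it is stable although $\mathbb E\|\nabla G(Z)\|_{\rm op}^2\to\infty$.*

A diverging Jacobian therefore does not by itself imply inaccurate reconstruction.

**Intuitive explanations.** The trajectories from $z\pm\eta\mathbf 1$ act as barriers. A few pixels may cross a barrier, but (2) and (4) together limit how many others they can pull along. Shifting the latent by $\eta\mathbf 1$ costs relative entropy $\eta^2n/2$, which the flow preserves. At such a small cost, the brightness can change substantially only by switching phase.

### 4.3 Instability without sparsity

One might hope that every model is stable when no statistic shows coexistence. This is false.

**Theorem 4.4 (Attractiveness cannot be dropped).** *There are constants $\sigma,L,c>0$ with the following property. For all large $n$ there is a measure $\mu_n$ on $[0,1]^n$ that is an $L$-Lipschitz image of a standard Gaussian, and for every $\delta>0$,*
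$$\mathbb P\big(D_\delta(Z)\ge c\big)\to1 .$$

Here $\pi_n$ is also a uniformly Lipschitz image of a Gaussian. It cannot have two regions of mass $e^{-o(n)}$ at a fixed positive per-pixel distance. The instability comes from the particular generator that the PF-ODE selects.

## 5 Related works

Existing remedies for reconstruction error tune the regeneration path [5] or make the solver reversible [6]. Error bounds and Lipschitz estimates for the PF-ODE are available under regularity or convexity assumptions [8, 9, 10]. Without such assumptions, the score Jacobian can be of order $n$ on typical trajectories [11]. Amplification near mode boundaries is analyzed in [12], and the convexity of one implicit inversion step in [13]. To our knowledge, no earlier result bounds the round trip uniformly over dimensions and data distributions.

Our proofs adapt several known ideas. Theorem 3.1 uses the variational inequality for convex gradient flows [14]. Theorem 3.2 is an entropy analogue of the commutator and logarithmic estimates for Sobolev flows [15, 16]. Summing increments of the denoising loss is standard in the analysis of stochastic samplers [17].

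The link between a differentiable pressure and a unique ferromagnetic phase is due to Lebowitz and Martin-Löf [18]. That separated regions force any generator to expand is also known [1, 19, 20], and it underlies the lower bound in Theorem 4.2. The new part is the matching upper bound. For Ising models with $\beta<\beta_c$, the inequality of Ding, Song and Sun [21] already gives a uniformly Lipschitz denoiser, but that argument stops short of the critical point.

Theorem 4.4 applies the overlap gap method [22, 23] to a Sourlas code [24]. First-order transitions were previously discussed as an obstacle to efficient diffusion sampling in [25].

## 6 Conclusion

We have separated three questions about diffusion reconstruction at high resolution. The numerical error is always equivalent to a small latent perturbation. The information that it destroys about a model sample is always a small fraction of the total. The visible error can still be large, and for attractive fields its worst-case spread is exactly the brightness gap between coexisting phases.

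**Limitations.** The necessary and sufficient condition covers attractive fields only, and natural images need not be attractive. At coexistence it describes the worst small latent error, which a particular Euler grid need not produce. The step count in Theorem 4.2 is exponential in $1/(\sigma\eta)$. Theorem 3.2 concerns images drawn from $\pi$ and does not provide an efficient repair algorithm. We do not know whether its logarithmic rate is optimal.

**Broader Impacts.** This work is theoretical. It may help distinguish failures that more solver steps can remove from failures that call for side information.

## Appendix A. Detailed proofs

### A.1 Standard tools

Besides Hoeffding's inequality, the Gaussian Poincaré inequality and Kirszbraun's extension theorem, we use the following facts.

**(S1) I-MMSE** [26]. Let $V$ have a finite second moment, and put $\ell(a)=\mathbb E|V-\mathbb E[V\mid aV+\xi]|^2$. Then $\ell$ is continuous and nonincreasing, and $I(V;aV+\xi)=\int_0^a s\,\ell(s)\,ds$.

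**(S2) Chain rule for entropy** [14, §§10.1.2, 10.4.3]. Let densities $q_u$ with finite second moments solve $\partial_uq_u+\nabla\cdot(q_uv_u)=0$. Suppose $v_u$ and $\nabla\log q_u$ are bounded in $L^2(q_u)$, uniformly in $u$. Then the differential entropy is absolutely continuous in $u$, with derivative $-\int\langle\nabla\log q_u,v_u\rangle\,q_u$.

**(S3) Gibbs variational inequality.** $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$.

**(S4) Talagrand's inequality** [27]. $W_2(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma)$. Consequently $\gamma(A)\gamma(B)\le\exp(-\mathrm{dist}(A,B)^2/4)$ in Euclidean distance.

### A.2 Proof of Theorem 3.1

Define
$$\psi_u(w)=\frac1u\log\mathbb E\exp\Big(u\Big[\langle w,X\rangle+\frac u2\big(n-|X|^2\big)\Big]\Big),\qquad\psi_0(w)=\langle w,\mathbb EX\rangle .$$
Each $\psi_u$ is convex with gradient $m_u$, so it is $\sqrt n$-Lipschitz. Moreover, $\psi_u(w)$ is nondecreasing in $u$, because the bracket is nondecreasing and $L^u$ means increase with $u$.

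**Lemma A.1.** *Let $a:[0,U]\to\mathbb R^n$ be continuous. Suppose that on each $[u_k,u_{k+1}]$ it has the constant slope $g_k+r_k\in[0,1]^n$, where $g_k=m_{u_j}(a(u_j))$ and $j\in\{k,k+1\}$. With $y=\sigma a(U)$,*
$$\|a(0)-G^{-1}(y)\|\le\sqrt{hU(4\|y\|+14)}+2\sum_kh_k\|r_k\| .$$

*Proof.* Let $w$ solve (1) with $w(U)=a(U)$. Both paths have speed at most $\sqrt n$. For $c\in\{a,w\}$, put
$$B_k(c)=\psi_{u_{k+1}}(c(u_{k+1}))-\psi_{u_k}(c(u_k))+nh_k .$$
For $u\in[u_k,u_{k+1}]$, monotonicity in time and the Lipschitz bound give
$$|\psi_u(c(u))-\psi_{u_j}(c(u))|\le\psi_{u_{k+1}}(c(u))-\psi_{u_k}(c(u))\le B_k(c). \tag{5}$$
In particular $B_k(c)\ge0$. At the endpoints we have
$$\psi_U(c(U))\le\max_{x\in[0,1]^n}\langle c(U),x\rangle+\frac{Un}2,\qquad \psi_0(c(0))\ge\langle c(U),\mathbb EX\rangle-Un .$$
Since $c(U)=Uy$, telescoping gives
$$\sum_kB_k(c)\le Un\big(\|y\|+\tfrac52\big). \tag{6}$$

At a time $u\in[u_k,u_{k+1}]$, convexity gives
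$$\langle m_u(w),w-a\rangle\ge\psi_u(w)-\psi_u(a),\qquad\langle g_k,a-w\rangle\ge\psi_{u_j}(a)-\psi_{u_j}(w)-2nh_k .$$
The second inequality uses the tangent plane at $a(u_j)$ and the bound $|a(u)-a(u_j)|\le h_k\sqrt n$. Adding the two and applying (5),
$$-\frac12\frac d{du}|w-a|^2\le B_k(w)+B_k(a)+2nh_k+|r_k|\,|w-a| .$$
Let $E=\sup_u\|w(u)-a(u)\|$. Integrating backward from $U$ and using (6),
$$E^2\le hU(4\|y\|+14)+2E\sum_kh_k\|r_k\| .$$
This implies the claim. ∎

**Upper bounds.** Apply the lemma to the interpolated inversion path and to the interpolated regeneration path. Both equal $\hat z$ at time $0$, and $\|\hat y\|\le\|y\|+1$. The first application gives the inversion bound. Together they give
$$\|G^{-1}(\hat y)-z\|\le\sqrt{hU}\Big(\sqrt{4\|y\|+14}+\sqrt{4\|y\|+18}\Big)\le8\sqrt{hU(1+\|y\|)} .$$

**Optimality.** Let $M=9N$, and let $n\to\infty$ through powers of two. Choose vectors $s_1,\dots,s_M\in\{\pm1\}^n$ that are orthogonal to each other and to $\mathbf 1$. Let $\mu$ be uniform on the images $(\mathbf 1+s_i)/2$. The posterior weights are then proportional to $\exp(u\langle w,s_i\rangle/2)$. Take
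$$y=\tfrac12\mathbf 1+\sigma n^{-1/2}\sum_i i\,s_i ,$$
which lies in the cube for large $n$.

Initially $\langle Uy,s_i\rangle=i\sqrt n$. Up to an error $e^{-\Omega(\sqrt n)}$, each inversion step selects the largest unused index and lowers its overlap by $nh_k/2$. Hence $\hat z=-\frac12\sum_kh_ks_{i_k}+o(1)$ in $\|\cdot\|$, with distinct indices $i_k$. So $\|\hat z\|\ge U/(2\sqrt N)-o(1)$.

The exact trajectory that ends at the image $\mathbf 1/2$ keeps uniform posterior weights. Its latent is $-\frac U{2M}\sum_is_i$, of norm $U/(2\sqrt M)$. Since $G^{-1}$ is $U$-Lipschitz, $\|z\|=U/(6\sqrt N)+o(1)$. Therefore $\|\hat z-z\|\ge U/(3\sqrt N)-o(1)$. ∎

### A.3 Proof of Theorem 3.2 and Corollary 3.3

Let $W_u$ solve (1) with $W_U=UY$. Put
$$\Gamma=\frac{\varepsilon}{\sigma\delta},\qquad K=\frac{\log\Gamma}{2\log(1+U)},\qquad s_u=\delta\sqrt\Gamma\,(1+u)^K .$$
Then $s_u\le s_U=\varepsilon/\sigma\le1$. Let $R_u=W_u+s_u\xi$ and define
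$$H(u)=I(W_u;R_u\mid S)=\mathrm h(R_u\mid S)-\mathrm h(s_u\xi),$$
where $\mathrm h$ is differential entropy. The quantity to be bounded is $H(U)$. Since Gaussians maximize entropy,
$$H(0)\le\frac n2\log\Big(1+\frac{\delta^2}{s_0^2}\Big)\le\frac n{2\Gamma}. \tag{7}$$

**Step 1: the derivative of $H$.** Let $\hat\xi=\mathbb E[\xi\mid R_u,S]$ and $\zeta=\hat\xi-\xi$, and write $m=m_u(W_u)$. Conditionally on $S$, the density of $R_u$ has score $-\hat\xi/s_u$. It solves the continuity equation with velocity $\mathbb E[m+\dot s_u\xi\mid R_u,S]$. Both are bounded in $L^2$, uniformly in $u$ and $S$. By (S2),
$$H'(u)=\frac1{s_u}\mathbb E\langle\hat\xi,\,m+\dot s_u\xi\rangle-n\frac{\dot s_u}{s_u}=\frac1{s_u}\mathbb E\langle\zeta,m\rangle-\frac{\dot s_u}{s_u}\mathbb E|\zeta|^2 .$$
Here we used $\mathbb E\langle\xi,m\rangle=0$ and $\mathbb E\langle\hat\xi,\xi\rangle=n-\mathbb E|\zeta|^2$.

Since $\mathbb E[\zeta\mid R_u]=0$, we may replace $m$ by $m-\mathbb E[m\mid R_u]$. Put $V(u)=\mathbb E|m-\mathbb E[m\mid R_u]|^2$. Applying Cauchy–Schwarz and maximizing over $\mathbb E|\zeta|^2$,
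$$H'(u)\le\frac{V(u)}{4s_u\dot s_u}=\frac{(1+u)V(u)}{4Ks_u^2}. \tag{8}$$
The right side no longer involves $S$.

**Step 2: $V$ is an increment of the loss.** Let $\ell(u)=\mathbb E|X-m_u(uX+Z)|^2$. The pair $(W_u,R_u)$ has the law of $(uX+Z,\ uX+Z+s_u\xi)$. In this representation, $\mathbb E[m\mid R_u]=\mathbb E[X\mid R_u]$. By orthogonality,
$$V(u)=\ell\big(u/\sqrt{1+s_u^2}\big)-\ell(u).$$

**Step 3: summing the increments.** For $a\in(0,U]$, let $T_a=\{u\in[a,U]:u\le a\sqrt{1+s_u^2}\}$. By (8) and Fubini's theorem,
$$H(U)-H(0)\le\frac1{4K}\int_0^U\Big(\int_{T_a}\frac{1+u}{s_u^2}\,du\Big)\,d(-\ell)(a).$$

Substitute $\tau=\log\frac{1+u}{1+a}$, so that $s_u=s_ae^{K\tau}$. On $T_a$ we have $\tau\le\log(u/a)\le s_u^2/2$ and $(1+u)\,du\le2(1+a)^2\,d\tau$. We split the integral of $s_u^{-2}\,d\tau$ over $T_a$ into two parts.

- Where $\tau\le1/(2K)$, we have $s_a^2\le s_u^2\le es_a^2$, and so $\tau\le es_a^2/2$. This part is at most $e/2$.
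- Where $\tau>1/(2K)$, we have $s_u^{-2}<K$. Since $s_u^{-2}$ decays exponentially at rate $2K$, this part is at most $1/2$.

The inner integral is therefore at most $4(1+a)^2$.

Each pixel has variance at most $1/4$, so the best linear estimator gives
$$\ell(a)\le\frac n{4+a^2}\le\frac{5n}{4(1+a)^2}.$$
Integrating by parts and using $U\ge1$,
$$H(U)-H(0)\le\frac1K\Big(\ell(0)+2\int_0^U(1+a)\,\ell(a)\,da\Big)\le\frac{3n\log(1+U)}K=\frac{6n\log^2(1+U)}{\log\Gamma}.$$
Finally, $1/(2\Gamma)\le(\log2)^2/\log\Gamma$. Adding (7) proves the theorem. ∎

**Proof of Corollary 3.3.** Take $S=\hat Y$ and $\phi=G^{-1}$. Since $\mathbb E\|Y\|\le\sqrt2$, Theorem 3.1 bounds the mean square latent error by $64(1+\sqrt2)h/\sigma\le\delta^2$. By (S1), applied conditionally on $S$,
$$\frac{\lambda^2}2\,\mathbb E\big|Y-\mathbb E[Y\mid S,\lambda Y+\xi]\big|^2\le I(Y;\lambda Y+\xi\mid S)\le I(Y;Y+\sigma\xi\mid S).$$
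Apply Theorem 3.2 with $\varepsilon=\sigma$. ∎

### A.4 Proof of Theorem 4.1

**Lemma A.2 (Barrier inequality).** *Let $m:\mathbb R^n\to[0,1]^n$ satisfy (2) and (4). For all $a,b\in\mathbb R^n$ and $\eta>0$,*
$$\|(m(a)-m(b))_+\|_1\le\frac1\eta\|(a-b+\eta\mathbf 1)_+\|_1 .$$

*Proof.* Put $r=(a-b+\eta\mathbf 1)_+$ and $T=\{i:m_i(a)>m_i(b)\}$. The point $c=b+r-\eta\mathbf 1_T$ satisfies $c\ge a$, so $m(c)\ge m(a)$. By (2),
$$0\le\langle m(c)-m(b),\,r-\eta\mathbf 1_T\rangle\le\sum_ir_i-\eta\sum_{i\in T}\big(m_i(a)-m_i(b)\big).\qquad∎$$

Let $a_u$ and $b_u$ be two solutions of (1), and put $E(u)=\|(a_u-b_u+\eta\mathbf 1)_+\|_1$. The positive part is subadditive, so the lemma gives $E(u)\le E(0)+\eta^{-1}\int_0^uE$. By Grönwall's inequality,
$$\|(G(a_0)-G(b_0))_+\|_1\le\sigma e^{U/\eta}\,\|(a_0-b_0+\eta\mathbf 1)_+\|_1 .$$

Apply this to $(a_0,b_0)=(z+v,\ z+\eta\mathbf 1)$ and to $(a_0,b_0)=(z-\eta\mathbf 1,\ z+v)$. Taking $v=0$ shows that $G(z)$ lies in the box
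$$Q=\{x:\ G(z-\eta\mathbf 1)\le x\le G(z+\eta\mathbf 1)\}.$$
The $\|\cdot\|_1$-diameter of $Q$ is $\Delta_\eta(z)$. For general $v$, adding the two estimates gives
$$\inf_{x\in Q}\|G(z+v)-x\|_1\le\sigma e^{U/\eta}\|v\|_1\le\sigma e^{U/\eta}\|v\|. \tag{9}$$
The upper bound follows from the triangle inequality. The lower bound follows by taking the perturbations $\pm\delta\mathbf 1$. ∎

### A.5 Proof of Theorem 4.2 and Corollary 4.3

**Part (i).** Let $\nu$ be the law of $z=G^{-1}(Y)$. Since $G$ is a bijection, $\mathrm{KL}(\nu\|\gamma)\le\eta^2n/2$. By (S4), $|\mathbb E\bar z|\le\eta$ and $\mathbb E\|z\|\le2$.

The law of $z\pm\eta\mathbf 1$ therefore has relative entropy
$$\mathrm{KL}(\nu\|\gamma)\pm n\eta\,\mathbb E\bar z+n\eta^2/2\le2n\eta^2$$
with respect to $\gamma$. The same bound holds for the law of $G(z\pm\eta\mathbf 1)$ with respect to $\pi$. By (S3),
$$\pm\eta\;\mathbb E\,\overline{G(z\pm\eta\mathbf 1)}\le2\eta^2+\Lambda_n(\pm\eta)+\sigma^2\eta^2/2 .$$
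Adding the two signs,
$$\mathbb E\Delta_\eta(z)\le\frac{\Lambda_n(\eta)+\Lambda_n(-\eta)}\eta+5\eta . \tag{10}$$

By (1), $\|Y\|\le\sigma\|z\|+1$, so $\mathbb E\|Y\|\le3$. Theorem 3.1 gives $\hat Y=G(z+v)$ with $\mathbb E\|v\|\le16\sqrt{h/\sigma}$. Since $Y\in Q$, part (i) follows from (3), (9) and (10).

**Part (ii), upper bound.** For fixed $\eta$, the estimate (10) holds for all large $n$. Insert it into Theorem 4.1. Let $n\to\infty$, then $\delta\to0$, then $\eta\to0$. This gives
$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb ED_\delta(z)\le J. \tag{11}$$

**Part (ii), lower bound.** Fix $\theta>0$ and let $A_+=\{y:\bar y\ge\Lambda'(0+)-\theta\}$. For $b>0$ we have
$$\int e^{nb\bar y}\,d\pi\ge e^{n\Lambda_n(b)}\ge1,\qquad \Lambda(b)\ge b\,\Lambda'(0+).$$
The complement of $A_+$ contributes at most $e^{nb(\Lambda'(0+)-\theta)}$ to this integral. For large $n$, that is less than half of the total. By Cauchy–Schwarz,
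$$\tfrac12\le\int_{A_+}e^{nb\bar y}\,d\pi\le\pi(A_+)^{1/2}\,e^{n(b+\sigma^2b^2)} .$$
Since $b$ is arbitrary, $\pi(A_+)=e^{-o(n)}$. The reflection $x\mapsto\mathbf 1-x$ gives the same conclusion for $A_-=\{y:\bar y\le\Lambda'(0-)+\theta\}$.

Fix $\delta>0$. Let $B$ be the set of latents at $\|\cdot\|$-distance at least $\delta$ from one of the sets $G^{-1}(A_\pm)$. By (S4), $\gamma(B)\le e^{-\delta^2n/4+o(n)}$. By (S3),
$$\nu(B)\le\frac{\mathrm{KL}(\nu\|\gamma)+\log2}{\log(1/\gamma(B))}\to0 .$$
Outside $B$ we have $D_\delta\ge J-2\theta$. Since $\theta$ is arbitrary, $\mathbb E(J-D_\delta(z))_+\to0$ for each $\delta$. Together with (11) and the identity $|D-J|=D-J+2(J-D)_+$, this proves (ii). ∎

**Proof of Corollary 4.3.** The Ising pressure converges, and its one-sided derivatives at zero field are $\pm m^*(\beta)$, the spontaneous magnetization [28, Chapter 3]. In pixel units, $\Lambda'(0\pm)=(1\pm m^*)/2$, so $J=m^*$. The stated expression is the Onsager–Yang formula [29].

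At $\beta_c$ the susceptibility is infinite [30]. The finite-volume correlations are nonnegative and converge locally, so $n^{-1}\mathrm{Var}(\sum_iX_i)\to\infty$. By the Gaussian Poincaré inequality,
$$n^{-1}\mathrm{Var}\Big(\sum_iX_i\Big)\le n^{-1}\mathrm{Var}\Big(\sum_iG_i(Z)\Big)\le\mathbb E\|\nabla G(Z)\|^2_{\rm op}.\qquad∎$$

### A.6 Proof of Theorem 4.4

We work on $[-1,1]^n$. An affine change of the pixel range transforms $G$ affinely and halves $\sigma$. The *overlap* of two vectors is $\langle x,x'\rangle/n$, and $\|F\|_{L^2}=(\mathbb E\|F\|^2)^{1/2}$. Fix
$$q=10^{-3},\qquad\alpha=q^2/32,\qquad M=\lfloor\alpha n\rfloor .$$
Let $\sigma=\kappa$, a small constant chosen at the end. Constants in $O(\kappa)$ and $O(\sqrt\kappa)$ depend only on $q$.

**Step 1: a code.** By the entropy bound for Hamming balls, there is an odd $p$, independent of $n$, such that at most $e^{qM}$ vectors $\theta\in\{\pm1\}^M$ satisfy $\bar\theta^{\,p}\ge q/4$. Here $\bar\theta$ is the mean of the $M$ entries.

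For each $i\le n$, let $\chi_i(\theta)$ be the product of the entries of $\theta$ at $p$ independent uniform positions. By Hoeffding's inequality and a union bound, with probability at least $1-2^{M+1}e^{-\alpha n}$,
$$\big|\overline{\chi(\theta)}-\bar\theta^{\,p}\big|\le q/4\qquad\text{for all }\theta .$$
If $d_j$ counts the uses of position $j$, then $\mathbb E\sum_jd_j^2=O(n)$. Fix a choice of positions for which the display holds and $\sum_jd_j^2=O(n)$.

Since $\chi(\theta)\chi(\theta')=\chi(\theta\theta')$ coordinatewise and $p$ is odd, the code has two properties.

- **(a)** For each $\theta$, at most $e^{qM}$ vectors $\theta'$ give a codeword whose overlap with $\chi(\theta)$ is at least $q/2$.
- **(b)** For uniform $\theta$, $\|\mathbb E\chi(\theta)\|^2\le q/4$.

**Step 2: the data.** Let $\zeta$ be a standard Gaussian in $\mathbb R^M$, and let $B$ be a large constant. Set $f_i=0$ if $\chi_i$ uses a position with $d_j>B$. Otherwise set $f_i(\zeta)=\chi_i(\mathrm{clip}(B\zeta))$, where each entry is clipped to $[-1,1]$.

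The Jacobian of $f$ has absolute row sums at most $pB$ and absolute column sums at most $B^2$. Thus $f$ is $\sqrt{pB^3}$-Lipschitz.

At most $\sum_jd_j^2/B$ coordinates were set to zero. Each remaining coordinate differs from $\chi_i(\mathrm{sign}\,\zeta)$ with probability at most $p/B$. Choose $B$ so that $\|f(\zeta)-\chi(\mathrm{sign}\,\zeta)\|_{L^2}\le\kappa$, and let $\mu_n$ be the law of $X=f(\zeta)$.

**Step 3: $G$ is strongly correlated with its input.** Put $u=\sqrt\alpha/4$. Let $P'$ and $P$ be the laws of $2uX+Z$ and $2u\chi(\theta)+Z$. Then $\mathrm{KL}(P'\|P)\le2u^2\kappa^2n$. By (a), for large $n$,
$$\int\Big(\frac{dP}{d\gamma}\Big)^2d\gamma=\mathbb E\,e^{4u^2\langle\chi(\theta),\chi(\theta')\rangle}\le e^{2u^2qn}+2^{-M}e^{qM+\alpha n/4}\le2e^{2u^2qn}.$$
Applying (S3) to $F=\log(dP/d\gamma)$ with reference measure $P$ gives
$$\mathrm{KL}(P'\|\gamma)\le2\,\mathrm{KL}(P'\|P)+\log\big(2e^{2u^2qn}\big)\le(4\kappa^2+2q)u^2n+\log2 .$$

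Let $w_a$ solve (1) from $w_0=Z$. By (S1), $\mathbb E|m_a(w_a)|^2$ is nondecreasing in $a$, and
$$\mathrm{KL}(P'\|\gamma)=\int_0^{2u}a\,\mathbb E|m_a(w_a)|^2\,da\ge\tfrac32u^2\,\mathbb E|m_u(w_u)|^2 .$$
For small $\kappa$ and large $n$, we get $\|m_u(w_u)\|_{L^2}\le1/4$. Hence $\|w_u-Z\|_{L^2}\le u/4$.

Next, $\frac d{da}(w_a/a)=-(w_a-am_a(w_a))/a^2$. The numerator is distributed as a conditional mean of a standard Gaussian, so its $L^2$ norm is at most one. Therefore $\|w_u/u-G(Z)\|_{L^2}\le1/u$.

We also have $\|w_u/u\|_{L^2}^2=\|X\|_{L^2}^2+u^{-2}$ and $\|G(Z)\|_{L^2}^2=\|X\|_{L^2}^2+\kappa^2$. Expanding the square gives $\mathbb E\langle w_u,G(Z)\rangle\ge u\,\mathbb E|X|^2$. Consequently,
$$\frac1n\mathbb E\langle Z,G(Z)\rangle\ge u(1-\kappa)^2-\frac u4(1+\kappa)\ge\frac{\sqrt\alpha}8. \tag{12}$$

**Step 4: no uniformly Lipschitz map is close to $G$.** Suppose that, for infinitely many $n$, some $g:\mathbb R^n\to[-1,1]^n$ has Lipschitz constant bounded independently of $n$ and satisfies $\|g-G\|_{L^2}\le6\kappa$. Let $c(z)$ be a codeword nearest to $g(z)$. Then $\|c-g\|_{L^2}=O(\kappa)$.

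Let $Z^1,\dots,Z^k$, with $k=1/q$, be jointly Gaussian standard vectors with cross-covariances $\varrho I$. The expected overlap of $g(Z^1)$ and $g(Z^2)$ is continuous in $\varrho\in[0,1]$. It is below $q$ at $\varrho=0$ by (b), and it is close to one at $\varrho=1$. Choose $\varrho$ so that it equals $q$.

By the Poincaré inequality, the variance of this overlap tends to zero. So with probability $1-O(\kappa)-o(1)$, all pairwise overlaps of $c(Z^1),\dots,c(Z^k)$ lie in $[q/2,2q]$.

By (a), at most $2^Me^{qMk}=(2e)^M$ tuples of codewords $(c^1,\dots,c^k)$ have such overlaps. For each of them, $k^{-1}\sum_i\langle Z^i,c^i\rangle$ is a centered Gaussian with variance at most $(1/k+2q)n=3qn$. The expected positive part of their maximum is at most $\sqrt{12qnM}$. Bounding the exceptional event by Cauchy–Schwarz,
$$\frac1n\mathbb E\langle Z,G(Z)\rangle\le\sqrt{12q\alpha}+O(\sqrt\kappa)+o(1).$$
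Since $\sqrt{12q}<0.11$, this contradicts (12) once $\kappa$ is small enough. We fix such a $\kappa$.

**Step 5: instability.** Fix $\delta>0$ and let
$$A=\{z:\ \|G(z+v)-G(z)\|\le\kappa\ \text{ whenever }\|v\|\le\delta\}.$$
Suppose $\gamma(A^c)\le\kappa^2$ for infinitely many $n$. Let $\tilde G$ be $G$ clipped to the cube, so that $\|\tilde G-G\|_{L^2}\le\kappa$.

Take a maximal subset of $A$ that is $\kappa\delta$-separated in $\|\cdot\|$. On this subset, $\tilde G$ is $(2/\delta)$-Lipschitz. Indeed, points within distance $\delta$ have images within $\kappa$, and any two images are within $2$.

Extend this restriction by Kirszbraun's theorem and clip it to the cube, obtaining $g$. Then $\|g-\tilde G\|\le3\kappa$ on $A$, and $\|g-\tilde G\|\le2$ elsewhere. Thus $\|g-G\|_{L^2}\le6\kappa$, contradicting Step 4.

Hence $\gamma(A^c)>\kappa^2$ for all large $n$. By (S4), $Z$ lies within $\delta$ of $A^c$ with probability tending to one. On that event, the ball of radius $2\delta$ around $Z$ contains points $z',z''$ with $\|z'-z''\|\le\delta$ and $\|G(z')-G(z'')\|>\kappa$.

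By (1), the entries of $G(z')-G(z'')-\sigma(z'-z'')$ lie in $[-2,2]$. Therefore, for small $\delta$,
$$D_{2\delta}(Z)\ge\tfrac12(\kappa-\delta)^2-\delta\ge\kappa^2/4 .$$
Since $D_\delta$ is nondecreasing in $\delta$, the theorem follows. ∎
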